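\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{Warm-Start Mixing Times for Enriched Dirichlet Process Mixture Models on Finite Mixture Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An enriched Dirichlet process mixture (EDPM) allows several clusters of covariates to share one regression. Its posterior is sampled with a P\'olya urn sampler or, after truncation, with a blocked Gibbs sampler, and simulations have suggested that the latter mixes better when there are many covariates. We study how the mixing time grows with the sample size $n$ when the covariate parameter has fixed dimension $p$. We assume data from a finite mixture, a smooth and suitably identifiable kernel on a compact parameter set, and fixed concentration parameters. We take the worst initial distribution whose density with respect to the posterior is at most a large fixed power of $n$. If two true components share a regression, the collapsed P\'olya urn sampler needs $n^{1+p/4+o(1)}$ sweeps, and for each $\eps>0$ the blocked Gibbs sampler needs at least $n^{1+p/4-\eps}$ iterations at all sufficiently large truncation values. The obstruction comes from the nesting and does not involve label switching. Adding to the P\'olya urn sampler an average of one update per sweep that reassigns a whole covariate cluster reduces its mixing time to $n^{1+o(1)}$ sweeps for every fixed $p$.

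\noindent Keywords: Bayesian nonparametrics, blocked Gibbs sampler, mixing time, nested partition
\end{abstract}

\section{Introduction}

Enriched Dirichlet process mixture (EDPM) models \cite{wade11,wade14} describe a response and its covariates jointly through two levels of clusters. The upper level carries the regression and the lower level carries the distribution of the covariates, so that many covariate clusters can pool their information about one regression. Burns and Daniels \cite{burns} truncated the prior in order to obtain a blocked Gibbs sampler. In their simulations it mixed better than a P\'olya urn sampler, and the advantage appeared to grow with the number of covariates. This raises two questions. How does the mixing time of an EDPM sampler depend on the number of covariates, and which updates remove that dependence?

In this paper we answer both questions for data from a finite mixture, regular kernels on compact parameter sets, fixed concentration parameters and polynomially warm starts. When there is a regression to pool, each coordinate of the covariate parameter multiplies the mixing time of the P\'olya urn sampler by $n^{1/4}$. Updating all observations in a block does not avoid this cost. An update that moves one covariate cluster as a whole removes it.

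\subsection{Gibbs Samplers for Dirichlet Process Mixtures}

P\'olya urn samplers integrate out the mixing measure and update the observations one at a time \cite{neal}. Blocked Gibbs samplers alternate between a truncated mixing measure and the vector of all allocations \cite{ij}. They are known to have difficulty changing the order of the stick-breaking labels \cite{porteous}.

Ascolani, Manildo and Zanella \cite{amz} show that for finite mixtures the marginal sampler dominates a conditional sampler in asymptotic variance. When the target is the prior, they also obtain a diffusion limit on the time scale of $n$ sweeps. Mou et al.\ \cite{mou} prove polynomial mixing for a specially designed Metropolis sampler on a tempered two-component posterior, and Franzolini and Gaffi \cite{fg} bound the cost of one iteration of a slice sampler. Ascolani \cite{ascolani} describes the Dirichlet process posterior for data from a finite mixture and shows that a truncation of order $\log n$ reproduces its clustering. Our volume calculations follow the approach of that paper and of Rousseau and Mengersen \cite{rm}.

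\subsection{Enriched Dirichlet Process}

With constant concentration parameters and a product base measure, the enriched Dirichlet process (EDP) is the law of
\[
P=\sum_{k\ge1}\sum_{j\ge1}p^\theta_k\,p^\psi_{j|k}\,\delta_{(\theta_k,\psi_{kj})},\qquad
p^\theta_k=V_k\prod_{l<k}(1-V_l),\qquad p^\psi_{j|k}=V_{j|k}\prod_{l<j}(1-V_{l|k}).
\]
Here $V_k\sim Beta(1,\alpha^\theta)$, $V_{j|k}\sim Beta(1,\alpha^\psi)$, $\theta_k\sim P_{0\theta}$ and $\psi_{kj}\sim P_{0\psi}$ are independent. We call the pairs $(k,j)$ atoms, and the atoms with a common $k$ form a $\theta$-cluster. The truncation of \cite{burns} sets $V_N=1$ and $V_{M|k}=1$. Bhadra and Daniels \cite{bhadra} allow $M$ to vary with $k$, and they too assess mixing by simulation.

Wade et al.\ \cite{wade14} supplemented their P\'olya urn sampler with a Metropolis step that moves a covariate cluster to a different $\theta$-cluster. The cluster move studied below is a Gibbs version of their step, and the idea is theirs. We know of no earlier bound on the mixing time of an EDPM sampler.

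Section 2 gives the assumptions and defines the samplers. Section 3 states the results, and Section 4 discusses their scope. The proofs are in Appendix A, and Appendix B verifies the assumptions for normal kernels.

\section{Model and Samplers}

Write $\xi=(\theta,\psi)\in\Xi=\Theta\times\Psi$ and $f_\xi(y,x)=f_y(y|x,\theta)f_x(x|\psi)$. For a finite measure $\nu$, let $f_\nu=\int f_\xi\,d\nu$, let $|\nu|$ be its mass, and let $\nu(\varphi)=\int\varphi\,d\nu$. In the EDPM the observations $Z_i=(Y_i,X_i)$ are independent with density $f_P$ given $P$. We suppose that in truth they are independent with density $f^\circ=f_{P^\circ}$, where
\[
P^\circ=\sum_{a=1}^m w^\circ_a\,\delta_{\xi^\circ_a},\qquad \xi^\circ_a=(\theta^\circ_a,\psi^\circ_a),
\]
has positive weights and distinct atoms in the interior of $\Xi$. Let $L_0$ be the number of distinct $\theta^\circ_a$. We say that \emph{a regression is shared} if $L_0<m$. This is the situation for which the EDP was designed.

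Let $\Delta(\xi)=\min_a|\xi-\xi^\circ_a|$. The \emph{cell} $\Xi_a$ is the product of balls of a fixed radius around $\theta^\circ_a$ and $\psi^\circ_a$. The radius is so small that the cells lie in $\Xi$, balls with different centers are disjoint, and $\Delta(\xi)=|\xi-\xi_a^\circ|$ on $\Xi_a$. Put
\[
b(\nu)=\Big(\nu(\Xi_a)-w^\circ_a,\ \int_{\Xi_a}(\xi-\xi^\circ_a)\,d\nu\Big)_{a\le m},\qquad d(\nu)=|b(\nu)|+\nu(\Delta^2),
\]
and let $r_\xi=f_\xi/f^\circ$ and $r_\nu=f_\nu/f^\circ$. We assume the following.

\begin{enumerate}
\item[(A1)] The sets $\Theta\subset\mathbb R^q$ and $\Psi\subset\mathbb R^p$ are compact and convex, with $p,q\ge1$. The base measures have densities bounded away from zero and infinity on them, and $\alpha^\theta,\alpha^\psi>0$ are fixed.
\item[(A2)] The kernel is positive and is smooth in $\xi$ on a neighborhood of $\Xi$. The suprema over this neighborhood of $\sqrt{r_\xi}$ and of the absolute value of each of its $\xi$-derivatives are in $L^8(f^\circ)$.
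\item[(A3)] There is $c>0$ with $\|r_\nu-1\|_{L^2(f^\circ)}\ge c\,d(\nu)$ for every finite measure $\nu$ on $\Xi$.
\end{enumerate}
Condition (A3) is an identifiability condition of the kind used in \cite{chen,ascolani}.

Allocating the observations to atoms produces a \emph{nested partition} $\bc$, which is a partition into $\psi$-clusters together with a grouping of these into $\theta$-clusters. We consider four samplers.

\begin{description}
\item[Blocked Gibbs, $BG_{NM}$.] In the truncated model, an iteration draws all weights and atoms given the labels of the observations, and then all labels given the weights and atoms \cite{burns}.
\item[Exact blocked, $EB$.] In the untruncated model, an iteration draws $P$ given $\bc$ and then $\bc$ given $P$. This idealized blocked sampler has neither truncation nor ordered labels.
\item[P\'olya urn, $PU$.] A step picks $i$ uniformly and redraws its place in $\bc$ from the posterior given the nested partition of the other observations. This is Algorithm 3 of \cite{neal} with a random scan. An iteration, or sweep, is $n$ steps.
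\item[P\'olya urn with cluster moves, $PU^+$.] Each step of $PU$ is replaced with probability $1/n$ by a \emph{cluster move}. This move picks $i$ uniformly and takes the $\psi$-cluster containing $i$. It assigns that cluster to an existing or a new $\theta$-cluster according to the posterior given the rest of $\bc$.
\end{description}

An initial distribution is $n^A$-\emph{warm} if its density with respect to the stationary distribution is at most $n^A$. For example, the posterior conditioned on any event of probability at least $n^{-A}$ is $n^A$-warm. The mixing time $T_A$ is the least number of iterations after which, from every $n^A$-warm start, the law of $\bc$ is within total variation distance $1/4$ of its stationary law. Since only $\bc$ is examined, a failure to permute labels is not counted as a failure to mix.

\section{Mixing Times}

In the following statements, $A_0$ is a constant that depends only on the model and $P^\circ$, and probabilities refer to the data. The first result shows that the blocked Gibbs sampler is slow however generously it is truncated.

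\begin{theorem}\label{thm1}
Assume (A1)--(A3), suppose that a regression is shared, and fix $A\ge A_0$. For each $\eps>0$ there is a constant $N_0$ such that, with probability tending to one,
\[
T_A(BG_{NM})\ge n^{1+p/4-\eps}\qquad\text{for all }N,M\ge N_0 .
\]
\end{theorem}

In particular, the bound applies to the truncation values of order $\log n$ recommended in \cite{burns}. The next result shows that the same exponent is exact for the two untruncated samplers without cluster moves.

\begin{theorem}\label{thm2}
Assume (A1)--(A3) and fix $A\ge A_0$. Let $\lambda=1+p/4$ if a regression is shared, and $\lambda=1$ otherwise. Then, in probability,
\[
\frac{\log T_A(PU)}{\log n}\to\lambda\qquad\text{and}\qquad\frac{\log T_A(EB)}{\log n}\to\lambda .
\]
\end{theorem}

\begin{theorem}\label{thm3}
Assume (A1)--(A3) and fix $A\ge A_0$. Whether or not a regression is shared,
\[
\frac{\log T_A(PU^+)}{\log n}\to1\qquad\text{in probability.}
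\]
\end{theorem}

The exponents do not depend on the number of true components, on the dimension of $\theta$, or on the concentration parameters. For an EDPM of normals with known variances, $p$ is the number of covariates.

\begin{corollary}\label{cor1}
Assume (A1). Let $Y|x,\theta\sim N(x^*\theta,1)$ with $x^*=(1,x^T)$, and let $X|\psi$ be $N(\psi,I_p)$ restricted to a fixed bounded box with nonempty interior. Then (A2) and (A3) hold. They also hold without the restriction on $X$ if the slope vectors in $\Theta$ form a set of diameter less than $1/4$. In either case, if a regression is shared, $A\ge A_0$ and $N,M\ge N_0(\eps)$, then with probability tending to one
\[
T_A(BG_{NM})\ge n^{p/4-\eps}\,T_A(PU^+).
\]
\end{corollary}

The exponent has a simple explanation. Suppose that two covariate clusters with the same regression sit in different $\theta$-clusters. The data are fitted well, but the regression is estimated twice, and the posterior prefers to pool it. Without a cluster move, the sampler must pass through states in which a covariate cluster is divided between two $\theta$-clusters. The two copies have independent parameters $\psi$, and the likelihood forces them to agree to within $n^{-1/4}$, which is the rate found by Chen \cite{chen} for overfitted mixtures. These states therefore have relative probability $n^{-p/4}$. The division of the cluster also changes by only about $n^{-1/2}$ per iteration, which contributes the factor $n$.

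For the upper bounds we must show that no configuration of polynomially small probability is harder to leave. We do this by a path argument in the spirit of \cite{ds}. The nesting is the main difficulty, since one $\theta$ may serve several cells and cannot be adjusted for each of them separately.

\section{Discussion}

Under our assumptions, the dimension of the covariate parameter enters the mixing exponent of the P\'olya urn sampler exactly when there is a regression to pool. The blocked Gibbs sampler meets the same obstruction, and the cluster move removes it. This supports the routine use of such moves. It also suggests caution in reading small variation between batches as good mixing, because a chain that keeps one grouping of the covariate clusters can be very stable.

The results are asymptotic in $n$ with $p$ fixed, and they concern the worst warm start. They give no upper bound from arbitrary starts. For $BG_{NM}$ we prove only a lower bound. The simulations in \cite{burns} have unknown variances, random concentration parameters, auxiliary-variable urn updates and a true density that is not a finite mixture of the fitted kernels, so our theorems do not apply to them directly. Unknown variances violate (A3) and may well change the exponent.

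\begin{thebibliography}{99}
\bibitem{alpw} C. Andrieu, A. Lee, S. Power and A. Q. Wang. Comparison of Markov chains via weak Poincar\'e inequalities with application to pseudo-marginal MCMC. \emph{Ann. Statist.} 50, 2022.
\bibitem{ascolani} F. Ascolani. Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.
\bibitem{amz} F. Ascolani, P. Manildo and G. Zanella. A fast non-reversible sampler for Bayesian mixture models. arXiv:2510.03226.
\bibitem{bhadra} S. Bhadra and M. J. Daniels. Variational Bayes and truncation approximations for enriched Dirichlet process mixtures. arXiv:2603.12427.
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford, 2013.
\bibitem{burns} N. Burns and M. J. Daniels. Truncation approximation for enriched Dirichlet process mixture models. arXiv:2305.01631.
\bibitem{chen} J. Chen. Optimal rate of convergence for finite mixture models. \emph{Ann. Statist.} 23, 1995.
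\bibitem{ds} P. Diaconis and D. Stroock. Geometric bounds for eigenvalues of Markov chains. \emph{Ann. Appl. Probab.} 1, 1991.
\bibitem{fg} B. Franzolini and F. Gaffi. Complexity bounds for Dirichlet process slice samplers. arXiv:2602.00878.
\bibitem{ij} H. Ishwaran and L. F. James. Gibbs sampling methods for stick-breaking priors. \emph{J. Amer. Statist. Assoc.} 96, 2001.
\bibitem{lp} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge, 2017.
\bibitem{mou} W. Mou, N. Ho, M. J. Wainwright, P. L. Bartlett and M. I. Jordan. Sampling for Bayesian mixture models: MCMC with polynomial-time mixing. arXiv:1912.05153.
\bibitem{neal} R. M. Neal. Markov chain sampling methods for Dirichlet process mixture models. \emph{J. Comput. Graph. Statist.} 9, 2000.
\bibitem{porteous} I. Porteous, A. Ihler, P. Smyth and M. Welling. Gibbs sampling for (coupled) infinite mixture models in the stick breaking representation. arXiv:1206.6845.
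\bibitem{rm} J. Rousseau and K. Mengersen. Asymptotic behaviour of the posterior distribution in overfitted mixture models. \emph{J. R. Stat. Soc. B} 73, 2011.
\bibitem{wade14} S. Wade, D. B. Dunson, S. Petrone and L. Trippa. Improving prediction from Dirichlet process mixtures via enrichment. \emph{J. Mach. Learn. Res.} 15, 2014.
\bibitem{wade11} S. Wade, S. Mongelluzzo and S. Petrone. An enriched conjugate prior for Bayesian nonparametric inference. \emph{Bayesian Anal.} 6, 2011.
\end{thebibliography}

\section*{Appendix A. Proofs}

Throughout, $\eps>0$ is small, $B$ is large, and
\[
h=n^{-1/2},\qquad H=h\log n .
\]
The constants $c,C>0$ change from line to line and may depend on $\eps$ and $B$. The constant hidden in $n^{O(\eps)}$ depends only on the model and $P^\circ$, so such factors are harmless. We use the Efron--Stein and bounded differences inequalities in their standard forms \cite{blm}.

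\subsection*{A.1. The likelihood and the prior}

Given a smooth $\varphi$ on $\Xi$, obtain $\tilde\varphi$ by subtracting on each cell $\Xi_a$ the first-order Taylor polynomial at $\xi^\circ_a$. Then
\begin{equation}\label{taylor}
(\nu-P^\circ)(\varphi)=\big\langle b(\nu),(\varphi(\xi^\circ_a),\nabla\varphi(\xi^\circ_a))_a\big\rangle+\nu(\tilde\varphi),\qquad |(\nu-P^\circ)(\varphi)|\le C\|\varphi\|_{C^2}\,d(\nu).
\end{equation}
Let $\|\cdot\|_*$ be the norm dual to $C^3(\Xi)$. Define the concave function
\[
\ell(\nu)=\sum_{i=1}^n\log r_\nu(Z_i)-n(|\nu|-1).
\]

\begin{lemma}\label{lik}
With probability tending to one, the following hold uniformly in $\nu$.
\begin{enumerate}
\item[(i)] $\ell\le o(\log n)$ everywhere, and $\ell\le-c\log^2n$ where $d\ge H$.
\item[(ii)] $\ell\ge-o(\log n)$ where $d\le Ch$.
\item[(iii)] Where $d\le CH$, we have $\max_i|r_\nu(Z_i)-1|=o(1)$, and $\ell$ is Lipschitz for $\|\cdot\|_*$ with constant $O(\sqrt n\log n)$.
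\end{enumerate}
\end{lemma}

\begin{proof}
Let $U(z)$ be the $C^3$ norm of $\xi\mapsto r_\xi(z)$. By (A2), $U\in L^4$, so $\max_iU(Z_i)=o_P(n^{1/4})$. By \eqref{taylor}, $|r_\nu-1|\le CUd(\nu)$. With $S(\xi)=\sum_i(r_\xi(Z_i)-1)$ and $\kappa(x)=x-\log(1+x)$,
\[
\ell(\nu)=(\nu-P^\circ)(S)-\sum_i\kappa\big(r_\nu(Z_i)-1\big).
\]
The terms of $S$ are independent and centered, so each squared Sobolev norm of $S$ has mean $O(n)$. Hence $\|S\|_{C^3}\le\sqrt n(\log n)^{1/4}$ with probability tending to one. Parts (ii) and (iii) follow from $\sum_iU(Z_i)^2\le Cn$ and $|\kappa'(x)|\le2|x|$ for $|x|\le1/2$.

Next apply the law of large numbers in $C^4(\Xi^2)$ to $r_\xi r_{\xi'}$, and use \eqref{taylor} in each variable. This gives, uniformly in $\nu$,
\[
n^{-1}\sum_i(r_\nu(Z_i)-1)^2=\|r_\nu-1\|^2_{L^2(f^\circ)}+o(1)\,d(\nu)^2\ge c\,d(\nu)^2 .
\]
The terms with $U(Z_i)$ above a large constant contribute at most half of this lower bound. Using $\kappa(x)\ge x^2/(2+2|x|)$ on the other terms, we obtain
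\[
\ell(\nu)\le C\sqrt n(\log n)^{1/4}d(\nu)-cn\,d(\nu)^2/(1+d(\nu)),
\]
which implies (i).
\end{proof}

From now on the data are fixed in an event on which Lemma \ref{lik} holds, together with the finitely many laws of large numbers used below.

Let $\Gamma$ be the law of $\nu=GP$, where $P$ has the EDP law and $G\sim Gamma(\alpha^\theta,1)$ is independent of $P$. If $\nu$ has law proportional to $e^\ell\,d\Gamma$, then $\nu/|\nu|$ has the EDPM posterior. We therefore regard $\Gamma$ as one more prior. For each prior, the posterior $\pi$ has density $e^\ell/\mathcal Z$ with respect to it, where $\mathcal Z$ is the normalizing constant.

Group the $m$ true atoms into $L$ $\theta$-clusters, each containing a single value of $\theta^\circ_a$, and give them the first labels. This determines $m$ values of $\psi$, $L$ values of $\theta$, and $m-1$ sticks in $(0,1)$. It also sets one upper stick and $L$ lower sticks equal to one. Under the EDP, or any truncation with $N,M>m$, all of these quantities are within $h$ of the specified values with probability at least
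\begin{equation}\label{mass}
c\,h^{\sigma(L)},\qquad \sigma(L)=m-1+mp+\alpha^\theta+L(q+\alpha^\psi).
\end{equation}
On that event $d(P)\le Ch$. Under $\Gamma$ there is a further factor $h$ for the event $|G-1|\le h$. By Lemma \ref{lik}, the posterior density $e^\ell/\mathcal Z$ is thus at most a fixed power of $n$. We call an event \emph{negligible} if its prior or posterior probability, as the context requires, is $O(n^{-B})$. A prior bound for every $B$ gives a posterior bound for every $B$. The event $d>H$ is negligible under the posterior.

\begin{lemma}\label{count}
Let $\cN_t$ be the sum of $\min(1,\text{weight}/t)$ over all atoms and all $\theta$-clusters. The following hold uniformly over these priors.
\begin{enumerate}
\item[(i)] If $t\ge n^{-C}$, then $E\cN_t^{\,l}=O(\log^{2l}n)$ for each integer $l\ge1$. In particular, $\cN_t>n^c$ is negligible for every $c>0$.
\item[(ii)] There is $K=K(\eps,B)$ such that, outside a negligible event, $d(\nu)\le H$ implies that at most $K$ atoms and at most $K$ $\theta$-clusters have weight $Hn^\eps$ or more.
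\end{enumerate}
\end{lemma}

\begin{proof}
The weight $w$ of atom $(k,j)$ has mean at most $Ce^{-c(k+j)}$, and $\|\min(1,w/t)\|_l\le\min\{1,(Ew/t)^{1/l}\}$. Summing these bounds, and the analogous ones for $\theta$-clusters, proves (i).

If $d(\nu)\le H$, an atom of weight at least $Hn^\eps$ has its $\psi$ within $n^{-\eps/2}$ of some $\psi^\circ_a$. The $\psi$'s are independent of each other and of the weights. The probability of $K$ such atoms is therefore at most $E\cN_{1/n}^K(Cn^{-\eps/2})^K$. The same argument applies to the $\theta$'s.
\end{proof}

A \emph{marking} of $\nu$ is a finite list of its $\theta$-clusters and, in each of them, a finite and possibly empty list of atoms. It gives a decomposition
\[
\nu=\rho_0+\sum_{k=1}^L\delta_{\theta_k}\otimes\Big(\rho_k+\sum_{e\in k}w_e\delta_{\psi_e}\Big),\qquad\omega_k=|\rho_k|+\sum_{e\in k}w_e .
\]
We call $\rho_0,\ldots,\rho_L$ the \emph{remainders}. The number of marks will always be bounded independently of $n$. Let $\Lambda$ be the measure on marked configurations obtained by summing over markings and integrating against $\Gamma$.

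Let $\Gamma^\psi$ be the law of the gamma process on $\Psi$ with parameter $\alpha^\psi P_{0\psi}$. Under $\Gamma$, the $\theta$-clusters $\delta_\theta\otimes\rho$ form a Poisson process with intensity proportional to $|\rho|^{-\alpha^\psi}\Gamma^\psi(d\rho)P_{0\theta}(d\theta)$. The multivariate Mecke formula \cite{lp} says that a sum over distinct points of a Poisson process can be replaced, in expectation, by adding independent points integrated against the intensity. Apply it to this process and then to the atoms of $\Gamma^\psi$. Where $|\nu|$ is bounded, we get up to constant factors
\begin{equation}\label{mecke}
d\Lambda\asymp\Gamma(d\rho_0)\prod_{k=1}^L\omega_k^{-\alpha^\psi}\,\Gamma^\psi(d\rho_k)\,d\theta_k\ \prod_e\frac{dw_e}{w_e}\,d\psi_e .
\end{equation}
Under $\Gamma$ and $\Gamma^\psi$, the mass is gamma distributed and independent of the normalized measure. Consequently,
\begin{equation}\label{scale}
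\text{multiplication by $s\le1$ maps $\Gamma$ below $s^{-\alpha^\theta}\Gamma$, and $\Gamma^\psi$ below $s^{-\alpha^\psi}\Gamma^\psi$.}
\end{equation}

\subsection*{A.2. Lower bounds}

By Lemma \ref{count} with $\eps=1/8$, outside a negligible event $d(P)\le H$ implies that $K_0$ atoms carry all but $o(1)$ of the mass. We fix $B$ large in terms of the model and $P^\circ$, so $K_0$ does not depend on $\eps$. The largest atom $e_a$ in each cell then has weight at least $2c_1$, where $c_1=\min_aw^\circ_a/(4K_0)$.

Suppose that $\theta^\circ_1=\theta^\circ_2$. Let $P_k$ be the part of $P$ in the $k$th $\theta$-cluster, and put
\[
F(P)=\sum_kP_k(\Xi_1)P_k(\Xi_2),\qquad\eta=c_1^2/8 .
\]

\begin{lemma}\label{neck}
For the EDP, and uniformly over truncations with $N,M\ge N_0(\eps)$,
\[
\pi(F\le\eta)\ge n^{-\sigma(L_0+1)},\qquad\pi(F\le4\eta)=o(1),\qquad\frac{\pi(\eta\le F\le4\eta)}{\pi(F\le\eta)}\le n^{-p/4+O(\eps)} .
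\]
\end{lemma}

\begin{proof}
Put $\sigma=\sigma(L_0+1)$. Apply \eqref{mass} with the first true atom in a $\theta$-cluster of its own, and also with $L=L_0$. With Lemma \ref{lik}, this gives
\[
\pi(F\le\eta)\ge n^{-o(1)}h^\sigma/\mathcal Z,\qquad n^{-o(1)}h^{\sigma(L_0)}\le\mathcal Z\le n^{o(1)} .
\]
It remains to prove the prior bounds
\begin{equation}\label{prior}
\Pr(d\le H,\ F\le4\eta)\le n^{O(\eps)}h^\sigma,\qquad\Pr(d\le H,\ \eta\le F\le4\eta)\le n^{O(\eps)}h^{\sigma+p/2}.
\end{equation}

Let $k_1,k_2$ be the $\theta$-clusters of $e_1,e_2$. If $F\le4\eta$, then $P_{k_1}(\Xi_2)$ and $P_{k_2}(\Xi_1)$ are at most $c_1/4$. Thus $k_1\ne k_2$, and the matrix $(P_{k_j}(\Xi_a))_{a,j\le2}$ has determinant bounded away from zero. Moreover, $F$ is then at most twice the mass outside $e_1,\ldots,e_m$. If also $F\ge\eta$, there must therefore be an \emph{extra} atom with weight bounded away from zero.

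We first remove the truncation. Suppose that $d(P)\le H$ and $p^\theta_N\ge Hn^{2\eps}$. By Lemma \ref{count}(ii), all but $K$ of $V_1,\ldots,V_{N_0-1}$ are at most $n^{-\eps}$. For large $N_0$ this is negligible. The same argument applies to each $k$ with $p^\theta_kp^\psi_{M|k}\ge Hn^{2\eps}$, and the expected number of $k$ with $p_k^\theta\ge1/n$ is polylogarithmic. By Lemma \ref{count}(i), the last labels at the two levels thus carry total mass at most $Hn^{3\eps}$.

Build an untruncated measure from the same sticks and atoms. Multiply it by an independent $G$, and require $|G-1|\le Hn^{3\eps}$, which has probability of order $Hn^{3\eps}$. The result $\nu$ has $d(\nu)\le H'=CHn^{3\eps}$, and it retains positive lower bounds on the weights and on the determinant. It suffices to bound the $\Gamma$-probability of these properties by $C(H')^{\sigma+1}$, with a further factor $(H')^{p/2}$ when there is an extra atom.

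Mark $e_1,\ldots,e_m$, any extra atom, and their $\theta$-clusters. There are at least $L_0+1$ of these $\theta$-clusters. Integrate \eqref{mecke} in the following order, keeping each $e_a$ in its cell.
\begin{enumerate}
\item The $\psi$-components of $b(\nu)$ confine the $\psi$'s of $e_1,\ldots,e_m$ to a set of volume $C(H')^{mp}$.
\item Take $k_1$, $k_2$, and the $\theta$-cluster of one $e_a$ for each other true regression. In the corresponding cells, the $\theta$-components of $b(\nu)$ are affine functions of these $L_0+1$ parameters, with determinant bounded away from zero. This gives $C(H')^{(L_0+1)q}$.
\item The cell masses confine the weights of $e_1,\ldots,e_m$ to a set of volume $C(H')^m$.
\item An extra atom has its $\psi$ within $C\sqrt{H'}$ of some $\psi^\circ_a$. This gives $C(H')^{p/2}$.
\item Let $\varphi(\psi)=\min_a|\psi-\psi^\circ_a|^2$. Since $\log\varphi$ is integrable, the Laplace functional of the gamma process gives
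\[
\Gamma^\psi\big(\rho(\varphi)\le H'\big)\le\exp\Big\{1-\alpha^\psi\int\log(1+\varphi/H')\,dP_{0\psi}\Big\}\le C(H')^{\alpha^\psi}.
\]
This applies to each $\rho_k$ with $k\ge1$. In the same way, the $\theta$-marginal of $\rho_0$ gives $C(H')^{\alpha^\theta}$.
\end{enumerate}
All remaining integrals are bounded. The product of these factors is the required bound, and \eqref{prior} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1} and of the lower bounds in Theorems \ref{thm2} and \ref{thm3}]
Consider a reversible chain with Dirichlet form $\cE$. Let $g$ equal one on a set $D$, and start the chain from $\pi(\cdot|D)$. Since $1-x^t\le t(1-x)$ on $[-1,1]$, the spectral theorem gives
\begin{equation}\label{escape}
\Pr(g=0\text{ after $t$ transitions})\le2t\,\cE(g)/\pi(D).
\end{equation}
Suppose that reallocating one observation changes $g(\bc)$ by at most $\tau/n$, and changes it only when $\bc$ lies in a set $D'$. Then the Dirichlet form of one iteration is at most
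\begin{equation}\label{form}
C\tau^2n^{-1}\pi(D').
\end{equation}
For $PU$ this follows by adding the bounds for $n$ steps. For $BG_{NM}$ and $EB$, the form is the mean conditional variance of $g$ given the weights and atoms. The allocations are conditionally independent, so \eqref{form} follows from the Efron--Stein inequality. The bound also holds for $PU^+$ if cluster moves do not change $g$.

Suppose first that $\theta^\circ_1=\theta^\circ_2$. By (A3), the densities $f_{\xi^\circ_a}$ are linearly independent. Choose bounded functions $R_1,R_2$ with $\int R_jf_{\xi^\circ_a}=1\{a=j\}$, so that $|\int R_jf_\xi-1_{\Xi_j}(\xi)|\le C\Delta(\xi)$. Define
\[
\hat F(\bc)=n^{-2}\sum_{i,i'\text{ in the same $\theta$-cluster}}R_1(Z_i)R_2(Z_{i'}).
\]
Reallocating one observation changes $\hat F$ by $O(1/n)$. If $d(P)\le H$, Lemma \ref{lik}(iii) and the uniform law of large numbers for $R_jr_\xi$ give
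\[
E[\hat F|P]=\sum_k\prod_{j=1}^2\Big\{\frac1n\sum_iR_j(Z_i)\frac{r_{P_k}(Z_i)}{r_P(Z_i)}\Big\}+O(1/n)=F(P)+o(1).
\]
By the bounded differences inequality, $|\hat F-F|>\eta/2$ is negligible.

Let $g$ be one on $D=\{\hat F\le2\eta\}$, zero on $\{\hat F\ge3\eta\}$, and linear in $\hat F$ in between. By Lemma \ref{neck}, the start $\pi(\cdot|D)$ is $n^{A_0}$-warm with $A_0$ independent of $\eps$, and $\pi(g=0)\to1$. By the same lemma and \eqref{form}, the right side of \eqref{escape} is at most $t\,n^{-1-p/4+O(\eps)}$. This proves Theorem \ref{thm1}, and the lower bound in Theorem \ref{thm2} when a regression is shared.

For the lower bound with exponent one, let $\hat G(\bc)$ be the sum of the squared proportions of the $\psi$-clusters. Cluster moves do not change it. As above, outside a negligible event it is within any fixed tolerance of the sum of the squared atom weights of $P$. That sum is at least $4c_1^2$, so $\pi(\hat G\le2c_1^2)\to0$. Splitting each true atom into many equal copies and arguing as for \eqref{mass} gives $\pi(\hat G\le c_1^2)\ge n^{-A_0}$, after enlarging $A_0$.

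Divide $[c_1^2,2c_1^2]$ into $\lceil\log n\rceil$ equal intervals. One of them, $[x,x']$, satisfies $\pi(\hat G\le x')\le e^{A_0}\pi(\hat G\le x)$. Take $D=\{\hat G\le x\}$, and let $g$ fall linearly from one to zero on the middle third of $[x,x']$. The right side of \eqref{escape} is then $O(tn^{-1}\log^2n)$.
\end{proof}

\subsection*{A.3. Upper bounds}

Here the prior is $\Gamma$. Given $\nu$, the observations are allocated independently, observation $i$ going to atom $e$ with probability $w_er_{\xi_e}(Z_i)/r_\nu(Z_i)$. For a function $g(\bc)$, let $\bar g(\nu)$ and $v(\nu)$ be its conditional mean and variance. The Dirichlet form of $EB$ is $\cE_0(g)=\pi(v)$. Let $\cE_1$ and $\cE_2$ be the Dirichlet forms of one step of $PU$ and of one cluster move. The upper bounds follow from two weak Poincar\'e inequalities; see \cite{alpw} for this general method.

\begin{proposition}\label{wpi}
For every $\eps,B>0$, with probability tending to one, every $g$ with values in $[0,1]$ satisfies
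\[
\Var_\pi g\le n^{\lambda+\eps}\cE_0(g)+n^{-B},\qquad\Var_\pi g\le n^{1+\eps}\{\cE_0(g)+\cE_2(g)\}+n^{-B}.
\]
\end{proposition}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm2} and \ref{thm3}]
Apply the Efron--Stein inequality given $\nu$. The $i$th term can only increase if we condition on less, namely on the nested partition of the other observations. Hence $\cE_0\le n\cE_1$. One step of $PU^+$ has Dirichlet form $(1-1/n)\cE_1+\cE_2/n$.

Each sampler therefore has a transition operator with nonnegative spectrum whose form satisfies $\Var g\le R\,\cE(g)+n^{-B}$. The constant $R$ is $n^{\lambda+\eps}$ for $EB$, $n^{1+\lambda+\eps}$ for a step of $PU$, and $2n^{2+\eps}$ for a step of $PU^+$. Let $g_t$ be the result of applying the operator $t$ times to an indicator function. Then $\Var g_{t+1}\le\Var g_t-\cE(g_t)$, so $\Var g_t\le e^{-t/R}+n^{-B}$. From an $n^A$-warm start, the error in the probability of the event is at most $(n^A\Var g_t)^{1/2}$. Take $B=A+1$ and $t$ of order $R\log n$, and recall that a sweep is $n$ steps.
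\end{proof}

\begin{proof}[Proof of Proposition \ref{wpi}]
Since $\Var g=\cE_0(g)+\Var\bar g$, it suffices to bound $\Var\bar g$. We move a posterior draw along a random path to a reference distribution, and we bound the change in $\bar g$ along the way.

\medskip\noindent\emph{Step 1: the cost of a path.}
If the allocation laws under $\nu$ and $\nu'$ are within total variation distance $1/2$, and the atoms are nested in the same way, a coupling gives
\begin{equation}\label{step}
|\bar g(\nu)-\bar g(\nu')|^2\le4v(\nu)+4v(\nu').
\end{equation}
Define the squared \emph{speed} of a path of measures as $\sum_e(\dot w_e^2/w_e+w_e|\dot\xi_e|^2)$, summed over all atoms. Where $d\le CH$, the vector $(\sqrt{w_er_{\xi_e}(Z_i)})_e$ has norm $1+o(1)$. The norm of its derivative is at most $C$ times the speed times $\|\sqrt{r_\cdot(Z_i)}\|_{C^1}$. Squared Hellinger distance is subadditive over independent coordinates. Therefore \eqref{step} applies to the ends of any piece of path of length at most $ch$. It also applies to a jump that adds or deletes mass $O(n^{-2})$.

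Call a random path of marked configurations \emph{admissible} if it has bounded speed, duration $O(\log n)$ and boundedly many such jumps at fixed times, if $d\le CH$ throughout, and if all marked atoms and $\theta$-clusters weigh at least $n^{-C}$. Say that it has \emph{load} $R$ if its law at each time, and on each side of each jump, is at most $R\,\mathcal Z^{-1}e^\ell\Lambda$. Laws may have total mass less than one.

The number of markings with such weights is at most a fixed power of $1+\cN_{n^{-C}}$. By Lemma \ref{count}(i), any function $\varphi(\nu)$ with values in $[0,1]$ has expectation at most
\begin{equation}\label{dom}
Rn^\eps\{\pi(\varphi)+n^{-B}\}
\end{equation}
at each time. Cut the path into $O(\sqrt n\log n)$ pieces, and use \eqref{step} and the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{cost}
E|\bar g(\text{start})-\bar g(\text{end})|^2\le Rn^{1+2\eps}\{\cE_0(g)+n^{-B}\}.
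\end{equation}
Our construction depends on the starting point through boundedly many discrete choices. We treat each sequence of choices separately and add the bounds.

\medskip\noindent\emph{Step 2: marking the heavy atoms.}
Draw $\nu$ from $\pi$ and discard negligible events. Then $d(\nu)\le H$, and at most $K$ atoms weigh $Hn^\eps$ or more. Divide $[Hn^\eps,Hn^{2\eps})$ into $K+1$ intervals of equal logarithmic length. One of them contains no atom weight. Let $t$ be its upper end, and mark the atoms of weight at least $t$ together with their $\theta$-clusters.

By Lemma \ref{count}(i), the remainders have total mass at most $tn^{-c}$. By \eqref{mecke}, we may also assume that each $|\rho_k|\ge n^{-C}$. Every marked atom $e$ lies within $\sqrt{H/t}\le n^{-\eps/2}$ of a true atom $\xi^\circ_a$. We then write $e\in a$ and
\[
\zeta_e=\xi_e-\xi^\circ_a=(\zeta^\theta_k,\zeta^\psi_e),
\]
where $k$ is the $\theta$-cluster of $e$. Let $\zeta$ collect the $\zeta^\theta_k$ and the $\zeta^\psi_e$. Put $u=hn^{3\eps}$. In each cell, the marked mass is $w^\circ_a+O(u)$, and $\sum_{e\in a}w_e\zeta_e=O(u)$.

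\medskip\noindent\emph{Step 3: correcting masses and first moments.}
Put $W=hn^{7\eps}$. Suppose that $|b(\nu')|\le Cu$, and let $\beta$ be a target vector with $|\beta|\le H$. There are unique $\gamma_a$ and $\chi_a$ such that
\[
(1-W)\nu'+\sum_{a=1}^m\gamma_a\,\delta_{\xi^\circ_a+\chi_a}
\]
has $b=\beta$ and its $a$th new atom in $\Xi_a$. They satisfy $\gamma_a=Ww^\circ_a+O(u)$ and $\chi_a=O(u/W)$, so $\gamma_a|\chi_a|^2=O(hn^{-\eps})$.

Make each new atom a marked atom in a new marked $\theta$-cluster. Perturb its position and its log weight by independent uniform variables of size $n^{-8\eps}$. Give its $\theta$-cluster the remainder $\gamma_a\rho$, where $\rho\sim\Gamma^\psi$ is conditioned on $|\rho|\le n^{-8\eps}$. These variables are drawn once for the whole path. Call the result $\mathcal T_\beta\nu'$. When $\nu'(\Delta^2)\le CH$ and $|\varphi|\le C\Delta^2$,
\begin{equation}\label{corr}
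b(\mathcal T_\beta\nu')=\beta+O(hn^{-\eps}),\qquad(\mathcal T_\beta\nu')(\varphi)=\nu'(\varphi)+O(hn^{-\eps}).
\end{equation}
By \eqref{scale}, the conditional density of the $m$ new clusters with respect to their factors in \eqref{mecke} is at most $n^{O(\eps)}$. Multiplication by $1-W$ changes $\Lambda$ by a bounded factor.

Suppose that $\nu'$ moves at bounded speed, while $b(\nu')$ and $\beta$ change at rate $O(\sqrt u)$. Then the new clusters move at speed $O(\sqrt{u/W})$, so $\mathcal T_\beta\nu'$ has bounded speed. A jump of mass $O(n^{-2})$ in $\nu'$ moves them a distance $o(h)$, so \eqref{step} still applies to it. We switch the correction on or off along $(1-s)\nu'+s\mathcal T_\beta\nu'$. Here $s$ varies exponentially between $n^{-2}$ and $1$, with a jump at $n^{-2}$. The same density bound holds during the switch.

\medskip\noindent\emph{Step 4: raising the likelihood.}
Obtain $\nu_s$ from $\nu$ by multiplying $\zeta$ by $\sqrt s$ and all remainders by $s$. Switch on the correction with target $b(\nu)$. Then follow $\mathcal T_{sb(\nu)}\nu_s$ as $s$ decreases exponentially from $1$ to $1/\log n$. Both $b(\nu_s)$ and its rate of change are $O(u)$.

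We claim that $\nu_s(\tilde\varphi)=s\,\nu(\tilde\varphi)+O(hn^{-c})$ whenever $\|\varphi\|_{C^3}\le1$. The contribution of $\rho_0$ scales exactly. The marked atoms produce an error $O(\sum_ew_e|\zeta_e|^3)=O(Hn^{-\eps/2})$. The atoms of $\rho_k$ are carried along with $\theta_k$ and cross no cell boundary. Since $|\nabla\tilde\varphi|\le C\Delta$, they produce an error of at most
\[
C|\zeta^\theta_k|\int\{\Delta(\theta_k,\psi)+|\zeta^\theta_k|\}\,d\rho_k\le CH\sqrt{|\rho_k|/t}=O(hn^{-c}).
\]
This proves the claim.

By \eqref{taylor} and \eqref{corr}, the path stays within $O(hn^{-c})$ of $s\nu+(1-s)P^\circ$ in $\|\cdot\|_*$. This includes the initial switch, for which $s=1$. By concavity and Lemma \ref{lik}, the value of $\ell$ on the path is at least
\[
s\,\ell(\nu)-o(1)\ge\ell(\nu)-o(\log n).
\]
The map $\nu\mapsto\nu_s$ is injective on marked configurations. By \eqref{mecke} and \eqref{scale}, it increases densities with respect to $\Lambda$ by at most a power of $\log n$. This part of the path is therefore admissible with load $n^{O(\eps)}$.

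From now on the target stays at $b(\nu)/\log n$, which has norm at most $h$. Every later point of the path will have $d\le Ch$. By Lemma \ref{lik}, we may then ignore the factor $e^\ell$ in computing loads.

\medskip\noindent\emph{Step 5: leaving one marked atom in each cell.}
We describe the motion of the uncorrected measure $\nu'$. Define the positive definite quadratic form
\[
Q(\zeta)=u^{-2}\sum_a\Big|\sum_{e\in a}w_e\zeta_e\Big|^2+\sum_k\Big(\frac{\omega_k}h+\log n\Big)|\zeta^\theta_k|^2+\sum_e\Big(\frac{w_e}h+\log n\Big)|\zeta^\psi_e|^2 .
\]
At the end of Step 4 the following properties hold, and we will preserve them.
\begin{itemize}
\item $Q(\zeta)\le C$, and the marked mass of each cell is $w^\circ_a+O(u)$.
\item The remainders have mass $O(u)$. When each marked $\theta_k$ is replaced by the nearby true value, their integral of $\Delta^2$ is $O(h)$.
\end{itemize}
These properties keep the marked atoms in their cells, and they give $|b(\nu')|\le Cu$ and $\nu'(\Delta^2)\le Ch$. The corrected measure thus has $d\le Ch$.

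Let $D$ be a set of marked atoms whose complement holds a fraction bounded away from zero of the marked mass in every cell. We \emph{remove} $D$ by the following motion, for $0\le\tau\le2\log n$. Multiply the weights in $D$ by $e^{-\tau}$. Then rescale the marked weights in each cell by a common factor so as to preserve their sum; this factor lies in $[1,C]$. If all marked atoms of a $\theta$-cluster are in $D$, multiply its remainder by $e^{-\tau}$ as well. Writing $Q$ also for the matrix of the form, move the positions according to
\[
\dot\zeta=-\tfrac12Q^{-1}\dot Q\zeta,
\]
which keeps $Q(\zeta)$ constant. At the end, delete $D$ and those $\theta$-clusters.

We check the speed. The weights have bounded logarithmic derivatives, so $|\sum_{e\in a}\dot w_e\zeta_e|\le C\sqrt{hQ(\zeta)}$ for every vector $\zeta$. It follows that $\pm\dot Q\le C(\sqrt h/u)Q$ as quadratic forms, and hence that $Q(\dot\zeta)\le Ch/u^2$. The last two sums in $Q$ now show that the speed is bounded. The first sum shows that the first moments of the marked atoms change at rate $O(\sqrt h)$. The remainders have mass $O(u)$, so their contribution to $b$ changes at rate $O(\sqrt u)$. Step 3 therefore applies.

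We check the load using \eqref{mecke}. In each cell, the map of the weights fixes their sum and translates their log ratios, so it preserves $\prod_edw_e/w_e$. No $\omega_k$ grows by more than a constant factor. For a disappearing $\theta$-cluster, the growth of $\omega_k^{-\alpha^\psi}$ compensates for the factor in \eqref{scale}. Integrating out the deleted marks, whose weights exceed $n^{-C}$, costs a power of $\log n$. Finally, the motion of $\zeta$ multiplies densities by $(\det Q_\tau/\det Q_0)^{1/2}$. Thus a removal increases the load by only a power of $\log n$, provided that
\begin{equation}\label{det}
\det Q_\tau\le C\det Q_0 .
\end{equation}

The matrix $Q$ has one block for each coordinate of $\xi$, of the form $u^{-2}\Omega^T\Omega+\operatorname{diag}(x_j)$. The rows of $\Omega$ are the cells. Its columns are the marked atoms in a $\psi$-block and the marked $\theta$-clusters in a $\theta$-block, and its entries are marked masses. Scaling the rows or the $x_j$ by factors in $[1,C]$ changes the determinant by a bounded factor. Moreover, if $\Omega_J$ consists of the columns in $J$, then
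\[
\det\{u^{-2}\Omega^T\Omega+\operatorname{diag}(x_j)\}=\sum_J\det(u^{-2}\Omega_J^T\Omega_J)\prod_{j\notin J}x_j .
\]
Every term is nonnegative, so shrinking a column or an $x_j$ cannot increase the determinant. Hence \eqref{det} always holds for the $\psi$-blocks. It holds for the $\theta$-blocks when $D$ consists of all marked atoms of one $\theta$-cluster.

Say that a $\theta$-cluster \emph{dominates} a cell if it holds more than $3/4$ of the marked mass there. As long as some marked $\theta$-cluster dominates no cell, remove its marked atoms. After at most $K$ removals, each remaining $\theta$-cluster dominates a cell, and these cells are distinct. The corresponding square submatrix of $\Omega$ is diagonally dominant with a margin bounded away from zero. Each $\theta$-block is therefore now at least $cu^{-2}I$. Such a block is always at most $Cu^{-2}I$, so \eqref{det} holds for any choice of the next $D$. We take $D$ to be all marked atoms except the largest in each cell.

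There are now $m$ marked atoms and at most $m$ marked $\theta$-clusters, and $Q(\zeta)\le C$ gives $|\zeta|\le Cu$. Multiply $\zeta$, the differences $w_a-w^\circ_a$ and all remainders by a factor that decreases exponentially from $1$ to $n^{-5\eps}$. The number of marks no longer depends on $\eps$ or $B$, so the load remains $n^{O(\eps)}$. All of these quantities end below $hn^{-\eps}$. Finally, switch off the correction. Since $d$ is convex, $d\le Ch$ during the switch.

\medskip\noindent\emph{Step 6: pooling the regressions.}
For each true regression, choose one of its marked $\theta$-clusters, and attach to it, one at a time, all other marked atoms with that regression. If no regression is shared, there is nothing to do. Let $\nu'$ and $\nu''$ be the configurations before and after one attachment, in which an atom of weight $w$ and position $\psi$ passes from $\theta$-cluster $k$ to $k'$. Before the first attachment every $\omega_k$ is bounded away from zero, and $\omega_k^{-\alpha^\psi}$ is always bounded below. By \eqref{mecke}, all of these configurations have load $n^{O(\eps)}$. We compare $\bar g(\nu')$ with $\bar g(\nu'')$ in two ways.

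\emph{Without cluster moves.} Draw $\chi$ uniformly from the ball of radius $\sqrt h$ in $\mathbb R^p$. Replace the atom by two marked atoms: one of weight $(1-s)w$ at $\psi-s\chi$ in cluster $k$, and one of weight $sw$ at $\psi+(1-s)\chi$ in cluster $k'$. Let $\log\{s/(1-s)\}$ equal $\tau$ plus an independent uniform variable on $[0,1]$, for $|\tau|\le2\log n$. Jumps at the two ends connect this path to $\nu'$ and $\nu''$; the accompanying displacements are $O(n^{-2})$.

The mass and the first $\psi$-moment are constant, both $\theta$'s are within $h$ of the truth, and the second moment is $O(h)$. Thus $d\le Ch$. The map from $(\psi,\chi)$ to the two positions has unit Jacobian, and the random shift gives the weights a bounded density in logarithmic coordinates. The load is therefore
\[
n^{O(\eps)}h^{-p/2}=n^{p/4+O(\eps)} .
\]
Since $\nu''$ does not depend on $\chi$, this factor does not accumulate over successive attachments.

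\emph{With cluster moves.} The atom changes its position by $O(hn^{-\eps})$. By Step 1, the allocations to atoms under $\nu'$ and $\nu''$ can be coupled to agree with probability $1-o(1)$. With probability $1-o(1)$, the atom also receives at least $wn/2$ observations.

Let $E_i$ be the conditional expectation that defines the cluster move at $i$. Put $J(\bc)=n^{-1}\sum_i(g-E_ig)^2(\bc)$, so that $\pi(J)=\cE_2(g)$. On the event just described, the two partitions satisfy $E_ig(\bc')=E_ig(\bc'')$ for every $i$ allocated to the atom. Averaging over these $i$ gives $|g(\bc')-g(\bc'')|^2\le C\{J(\bc')+J(\bc'')\}$. Hence
\[
|\bar g(\nu')-\bar g(\nu'')|^2\le C\{v(\nu')+v(\nu'')+E[J|\nu']+E[J|\nu'']\}.
\]
By \eqref{dom}, the mean of this is at most $n^{O(\eps)}\{\cE_0(g)+\cE_2(g)+n^{-B}\}$.

In both cases, some marked $\theta$-clusters may be left with no marked atom. Shrink their remainders exponentially by a total factor $n^{-2}$, and delete them. As in Step 5, the load remains $n^{O(\eps)}$.

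\medskip\noindent\emph{Step 7: the reference distribution.}
Let $\cH$ be the set of configurations with one marked atom per cell, grouped by true regression, in which all marked weights and coordinates are within $h$ of their true values and every remainder has mass at most $h$. The path ends in $\cH$. Its final law has mass at least $1/2$ and load $n^{O(\eps)}$, so $\Lambda(\cH)/\mathcal Z\ge n^{-O(\eps)}$. Conversely, \eqref{dom} with $\varphi=1$ and Lemma \ref{lik}(ii) give $\Lambda(\cH)/\mathcal Z\le n^{O(\eps)}$.

Let $\mu$ be the product law on $\cH$ under which the marked weights and coordinates are uniform, and each remainder has law $\Gamma$ or $\Gamma^\psi$ conditioned on having mass at most $h$. By \eqref{mecke} and the last two bounds, $\mu$ has load $n^{O(\eps)}$, and the final law of the path is at most $n^{O(\eps)}\mu$.

To bound $\Var_\mu\bar g$, we connect two independent draws from $\mu$. First interpolate their marked weights and coordinates linearly. This increases the density by a bounded factor. Next consider a remainder with concentration parameter $\alpha\in\{\alpha^\theta,\alpha^\psi\}$. By thinning the Poisson process, write it as a sum of $l=\lceil1/\eps\rceil$ pieces with parameter $\alpha/l$. After conditioning on total mass at most $h$, their joint law is at most $C$ times that of independent pieces, each conditioned on mass at most $h$. This is because both conditioning events have probability of order $h^\alpha$.

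Replace the pieces of the first draw by those of the second, one at a time. To replace a piece, shrink it exponentially by a total factor $n^{-2}$, exchange it for the equally shrunken new piece, and expand the new piece. By the argument for \eqref{scale}, this multiplies the density by at most $n^{2\alpha/l}\le n^{2\alpha\eps}$. The remainder always has mass at most $lh$, so $d\le Ch$. Now \eqref{cost} gives
\[
\Var_\mu\bar g\le n^{1+O(\eps)}\{\cE_0(g)+n^{-B}\}.
\]

Finally, allowing for the discarded events,
\[
\Var_\pi\bar g\le2E|\bar g(\text{start})-\bar g(\text{end})|^2+n^{O(\eps)}\Var_\mu\bar g+O(n^{-B}).
\]
Apply \eqref{cost} to Steps 4--6, using either of the two bounds for the attachments. The first gives the exponent $\lambda$ with the form $\cE_0$. The second gives the exponent one with the form $\cE_0+\cE_2$. Decreasing $\eps$ and increasing $B$ completes the proof.
\end{proof}

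\section*{Appendix B. The Assumptions for an EDPM of Normals}

\begin{proof}[Proof of Corollary \ref{cor1}]
The comparison of mixing times follows from Theorems \ref{thm1} and \ref{thm3}, so it suffices to check (A2) and (A3).

Each $\xi$-derivative of $\sqrt{r_\xi}$ is bounded by $\sqrt{r_\xi}$ times a polynomial in $|y|+|x|$. For bounded covariates, $r_\xi\le Ce^{C|y|}$, and (A2) follows. For unrestricted covariates, let $z=y-x^*\theta^\circ_a$, and let $D<1/4$ bound the diameter of the slopes in a neighborhood of $\Theta$. Then
\[
r_\xi\le Cf_\xi/f_{\xi^\circ_a}\le C\exp\{D|z||x|+C|z|+C|x|\}.
\]
Since $4D<1$, the fourth power of this bound times any polynomial is integrable against $f_{\xi^\circ_a}$. Summing over $a$ gives (A2).

For (A3), let $\mathcal V$ be the linear space of functions $\varphi(\xi)=\int Rf_\xi$ with $R\in L^2(f^\circ)$. These functions are smooth, and each satisfies
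\begin{equation}\label{dual}
|(\nu-P^\circ)(\varphi)|\le C_\varphi\|r_\nu-1\|_{L^2(f^\circ)} .
\end{equation}
Let $\Theta^\circ$ and $\Psi^\circ$ be the sets of true values of $\theta$ and $\psi$, and let $\mathcal G=\Theta^\circ\times\Psi^\circ$. Fix a nonzero smooth function $\chi\ge0$ with compact support in the interior of the covariate space.

Gaussian convolution is invertible on polynomials. Taking $R$ to be $\chi(x)$ times a suitable polynomial in $(y,x)$ shows that $\mathcal V$ contains
\[
\varphi_1(\xi)=\int\chi(x)\prod_{\theta'\in\Theta^\circ}\{x^*(\theta-\theta')\}^2f_x(x|\psi)\,dx .
\]
This function is nonnegative and vanishes exactly when $\theta\in\Theta^\circ$. Its Hessian in $\theta$ is positive definite there, so $\varphi_1\ge c\dist(\theta,\Theta^\circ)^2$.

Next let $S(\psi)=\prod_{\psi'\in\Psi^\circ}|\psi-\psi'|^2$, and take $R=e^{|x|^2/2}S(-\nabla)\chi$. Integration by parts shows that the resulting $\varphi_2\in\mathcal V$ is $S(\psi)$ times a positive continuous function. Since $P^\circ(\varphi_1+\varphi_2)=0$, inequality \eqref{dual} gives
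\begin{equation}\label{grid}
\nu\big(\dist(\cdot,\mathcal G)^2\big)\le C\|r_\nu-1\|_{L^2(f^\circ)} .
\end{equation}

The functions $f_\xi$ and their first $\xi$-derivatives, for $\xi\in\mathcal G$, are linearly independent. Indeed, they are polynomials times exponentials of quadratics, and the quadratics for different $\xi$ have nonconstant differences. For a single $\xi$, the polynomial factors are $1$, the coordinates of $(y-x^*\theta)x^*$ and the coordinates of $x-E_\psi X$, which are independent. Thus $\mathcal V$ contains functions with any prescribed values and gradients on $\mathcal G$.

It follows that a bounded function that is smooth near $\mathcal G$ differs from some member of $\mathcal V$ by at most $C\dist(\cdot,\mathcal G)^2$. By \eqref{grid}, it also satisfies \eqref{dual}. Apply this to $1_{\Xi_a}$, to the coordinates of $(\xi-\xi^\circ_a)1_{\Xi_a}$, and to the indicator of the complement of the cells. On the cells, $\Delta=\dist(\cdot,\mathcal G)$. Together with \eqref{grid}, these bounds control every term of $d(\nu)$, which proves (A3).
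\end{proof}

\end{document}
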